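# Global attitude stabilization with arbitrarily small held torques under unknown bounded sampling intervals and delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fully actuated rigid body, free of external torques, whose commands are computed from samples and then held. Sampling instants, delays and packet losses are arbitrary, provided that commands are executed in order and the one in force never relies on a sample older than some $T$. For a body with three distinct moments of inertia, every $T$ and every torque bound $U>0$, we construct a controller that makes the desired attitude uniformly globally asymptotically stable. It tolerates small constant errors in the inertia and actuator gains, and small relative errors in the measured angular velocity, with a margin independent of $T$, $U$ and the initial spin. With exact time-stamped samples, a single controller gives convergence for all such bodies without knowing the inertia or $T$. If the model is also known exactly, every rigid body can be stabilized with a detumbling time that, at large spin, exceeds the delay-free minimum by at most a factor depending on the inertia alone. The key is an exact energy balance showing that a constant torque can damp the nutation of an asymmetric body.

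## I. Introduction

In continuous time, passivity gives a very satisfactory solution to attitude stabilization. A proportional-derivative (PD) law removes any initial spin without using the inertia matrix [2]. The topological obstruction of [3] and the related unwinding are overcome by a logic variable [4]. These arguments need the torque to oppose the current angular velocity.

A digital loop only knows a past angular velocity. Sampled-data designs compensate for this with a model and a known period [5], or sample fast enough for a prescribed set of initial states [6]. Mattioni, Moreschini, Monaco and Normand-Cyrot [1] apply energy shaping and damping injection to the exact sampled model. Their result is local, and the admissible period depends on the state. They test errors in the inertia and in the period by simulation, and leave input delays and unwinding open.

For unknown bounded delays, the results of [7]–[9] hold on a restricted region of attraction. In particular, [9] allows every initial orientation but limits the initial angular rate. Predictor feedback gives global results under sampling and delay [10], but it needs the model and the values of the delays. We know of no global result when the timing of the loop is unknown, even with an exact model and unlimited torque.

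The difficulty is gyroscopic. At high spin, the angular velocity turns many times in the body frame between measurement and actuation. Any uncertainty in the delay then destroys the knowledge of its phase. Lowering the gains does not restore it, since the frequency is set by the spin.

We show that the phase is not needed, and prove three results.

1. For three distinct moments of inertia, global stabilization without unwinding is possible for any bound on the age of the data and any bound on the torque. It is robust to small model and measurement errors (Theorem IV.1).
2. With exact time-stamped samples, one controller that knows only the torque bound brings every such body to the target (Corollary IV.1).
3. With exact time-stamped samples and an exact model, every rigid body can be detumbled in a time of the same order, at large spin, as under continuous delay-free control (Theorem IV.2).

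Motion under a constant body-fixed torque is the classical problem of the self-excited rigid body [11], [12]. Our new ingredients are the energy balances and the alignment property of Section II, and their use for control. The low-speed stage and the switching argument are standard, and are credited where they appear.

Section II studies constant torques, and Section III describes the digital loop. Section IV contains the controllers and their analysis. Section V gives an example, and Section VI concludes.

*Notations.* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, $S(\omega)w=\omega\times w$, and $r_+=\max\{r,0\}$. The letter $C$ denotes positive constants that may change from line to line. Their dependence is specified in each statement. An inertia matrix is *asymmetric* if its eigenvalues are distinct.

## II. Quaternion-based attitude equations under a constant torque

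Let $\varepsilon=\mathrm{col}\{\varepsilon_0,\varepsilon_r\}\in\mathbb R^3\times\mathbb R$ be the unit error quaternion and $\omega$ the angular velocity. The equations of motion are

$$
\dot\varepsilon_0=\tfrac12S(\omega)\varepsilon_0+\tfrac12\varepsilon_r\omega,\qquad
\dot\varepsilon_r=-\tfrac12\omega^\top\varepsilon_0,\qquad
M\dot\omega=S(\omega)M\omega+\Gamma u. \tag{1}
$$

Here $M\succ0$ is the inertia, $u$ is the command, and the constant matrix $\Gamma$, nominally $I$, describes the actuators. The signs are those of [1]. Reversing $\varepsilon_0,\omega,u$ gives the other usual convention. The target is $\varepsilon_0=\omega=0$, and we set $\varepsilon^\star=\mathrm{col}\{0,1\}$. Since

$$
\Big|\frac{d}{dt}|M\omega|\Big|\le|\Gamma u|, \tag{2}
$$

solutions exist for all time under bounded commands.

For $\mu>0$, the variables $(\mu t,\ \varepsilon,\ \omega/\mu,\ u/\mu^2)$ again satisfy (1). We call this *working at scale $\mu$*.

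Suppose that $M$ has eigenvalues $m_1<m_2<m_3$, and put

$$
k_1=\frac{m_3-m_2}{m_1},\qquad k_2=\frac{m_3-m_1}{m_2},\qquad k_3=\frac{m_2-m_1}{m_3}.
$$

Using the components of $\omega$ in a right-handed principal frame, define

$$
\xi=(x,y,z)=\big(\sqrt{k_2k_3}\,\omega_1,\ \sqrt{k_1k_3}\,\omega_2,\ \sqrt{k_1k_2}\,\omega_3\big)=:D(M)\omega .
$$

The matrix $D(M)$ can be chosen continuously near any asymmetric inertia. With the normalized torque $v=(a,b,c)=D(M)M^{-1}\Gamma u$, Euler's equations become

$$
\dot x=yz+a,\qquad \dot y=-xz+b,\qquad \dot z=xy+c. \tag{3}
$$

They are invariant under the exchange of $x$ and $z$, and under a change of sign of any two coordinates, when $v$ is transformed in the same way. Set

$$
A=\sqrt{x^2+y^2},\qquad B=\sqrt{y^2+z^2},\qquad N=\max\{A,B\},
$$

$$
p=x+z,\quad q=x-z,\quad h=pq=A^2-B^2,\quad \alpha=a+c,\quad\beta=a-c .
$$

Then $N$ is a norm, and

$$
A\dot A=ax+by,\qquad B\dot B=by+cz,\qquad \dot p=yp+\alpha,\qquad \dot q=-yq+\beta. \tag{4}
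$$

In particular, $A$, $B$ and $N$ vary at rate at most $|v|$, however fast the body spins.

In the cone $\mathcal C=\{p>0,\ q>0\}=\{x>|z|\}$, free motions circle the $x$-axis. There $N=A$, and $B$ is the amplitude of the nutation. On $\mathcal C$ we define

$$
\phi=\arctan(y/x),\qquad \psi=\operatorname{artanh}(z/x).
$$

**Proposition II.1 (energy balances).** *Let $b,c$ be constant and let $a$ be any bounded measurable function of time. In $\mathcal C$, the functions*

$$
V=\tfrac12A^2-b\psi,\qquad W=\tfrac12B^2-b\psi+c\phi
$$

*satisfy*

$$
\dot V=ax-b\,\frac{cx-az}{h},\qquad
\dot W=-bc\,\frac{xB^2}{hA^2}+a\Big(\frac{bz}{h}-\frac{cy}{A^2}\Big). \tag{5}
$$

*Proof.* By (3),

$$
\dot\phi=-z+\frac{bx-ay}{A^2},\qquad \dot\psi=y+\frac{cx-az}{h}. \tag{6}
$$

Combine this with (4) and $1/h-1/A^2=B^2/(hA^2)$. ∎

**Remark II.1.** When $bc>0$, the second identity in (5) is a dissipation equality with input $a$. The constant transverse torque shapes the nutation energy and injects damping, without any measurement.

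To use this damping, the state must first be brought well inside $\mathcal C$. Noisy samples cannot tell on which side of the planes $p=0$ and $q=0$ a nearby state lies. The next result shows that it is enough to watch $N$.

**Proposition II.2 (alignment).** *Let $v$ be constant and $N\le L$ on $[t',t'']$, where $L\ge1$. Put $\ell=\log(1+8L^2)$. The following holds with an absolute constant $C$.*

*(i) Suppose $\alpha-|\beta|\ge1$ and $-2\le b\le-\frac12$. Then $t''-t'\le CL^2$. If moreover $N(t'')^2-N(t')^2>4\ell$, then $p(t'')>0$.*

*(ii) Suppose $\alpha,\beta\ge\frac12$, $|b|,|c|\le\theta\le1$ and $\xi(t')\in\mathcal C$. Then $\xi$ stays in $\mathcal C$, $t''-t'\le CL^2$, and $B(t'')^2\le B(t')^2+C\theta L^2$.*

*Proof.* In both cases $\alpha\ge\frac12$, so $p$ vanishes at most once and is positive afterwards. Consider an interval on which $p$ has constant sign $\sigma$, and let $\kappa=1/(4L)$. By (4),

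$$
\sigma\Big(\frac d{dt}\log(\kappa+|p|)-y\Big)=\frac{\alpha-\sigma\kappa y}{\kappa+|p|}\ge\frac1{4(1+|p|)} .
$$

Since $|p|\le2L$, integration over this interval gives

$$
-\sigma\int y\,dt\ \ge\ \frac14\int\frac{dt}{1+|p|}-\ell. \tag{7}
$$

(i) We have $N^2=y^2+\frac14(|p|+|q|)^2$. Hence, almost everywhere,

$$
\frac d{dt}N^2=2by+\tfrac12(|p|+|q|)(\alpha\operatorname{sgn}p+\beta\operatorname{sgn}q),
$$

and so $\sigma\frac d{dt}N^2\ge-2|b|\sigma y+|p|/2$. Now use (7) and $(1+|p|)^{-1}+|p|\ge1$. The increment of $N^2$ over an interval of constant sign and length $\Delta t$ satisfies

$$
\sigma\,\Delta N^2\ge\tfrac14\Delta t-4\ell .
$$

There are at most two such intervals, and $\ell\le8L^2$, which gives the time bound. If $p(t'')\le0$, then $\sigma=-1$ throughout, and $\Delta N^2\le4\ell$.

(ii) The cone is invariant because $\alpha,\beta>0$. Apply (7) to $p$, and also to $q$ with $-y$ in place of $y$. This yields

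$$
\Big|\int y\,dt\Big|\le\ell,\qquad \int\frac{dt}{1+p}\le8\ell .
$$

As $a\ge\frac12$, the first equation in (4) gives $\int x\,dt\le L^2+2\ell$. The time bound follows from $1\le(1+p)^{-1}+2x$. The bound on $B$ follows from the second equation in (4) and $|z|\le x$. ∎

## III. Sampled-data model and problem statement

The state is sampled at instants $0=t_0<t_1<\cdots$ tending to infinity. A *controller* computes $u_k$ from the measurements $(\hat\varepsilon_j,\hat\omega_j)$, $j\le k$. The samples are *time-stamped* if it may also use the $t_j$. It is never told when, or whether, a command is executed.

The timing has *age bound* $T$ if $u(t)=0$ before some instant $t_a\le T$, and

$$
u(t)=u_{k(t)},\qquad t-T\le t_{k(t)}\le t\qquad(t\ge t_a), \tag{8}
$$

where $k(\cdot)$ is nondecreasing and right-continuous. This implies $t_{k+1}-t_k\le T$. The model covers aperiodic sampling, time-varying measurement and input delays, and packet losses. It assumes no minimal sampling interval and no bound on the rate of change of the delays.

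Given $T$ and a torque bound $U$, set

$$
\lambda=\min\{\sqrt U,\,1/T\},\qquad d=|\varepsilon_0|+|\omega|/\lambda .
$$

The function $d$ does not depend on the sign of $\varepsilon$, so it measures the distance to the target on $SO(3)\times\mathbb R^3$. Around a nominal inertia $\bar M$, we allow the errors

$$
\begin{gathered}
\|M-\bar M\|\le\eta,\qquad\|\Gamma-I\|\le\eta,\qquad 0\le\nu\le\eta,\\
|\hat\omega_k-\omega(t_k)|\le\eta|\omega(t_k)|+\lambda\nu,\qquad
\min_\pm|\hat\varepsilon_k\pm\varepsilon(t_k)|\le\nu .
\end{gathered} \tag{9}
$$

**Problem III.1 (global robust stabilization).** Given $\bar M,T,U$, find $\eta>0$ and a controller with $|u_k|\le U$ such that, under (8) and (9), the target is uniformly globally asymptotically stable when $\nu=0$, and the residual error is of order $\nu$ otherwise.

By (2), with $\Gamma=I$, no control bounded by $U$ can halve $|M\omega|$ in less time than $|M\omega(0)|/(2U)$. This suggests a second question.

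**Problem III.2 (time of optimal order).** With an exact model and exact samples, stabilize the target so that the time spent at high spin is at most $K|\omega(0)|/U$, with $K$ independent of $T$ and $U$.

A controller with time stamps can *pause*. It sends zero from a sample $t_i$ until the first sample $t_j>t_i+T$. All earlier commands have then expired, so $t_j$ can be taken as a new time origin in (8).

## IV. Digital attitude stabilization under unknown timing

### A. Main result

We first remove the spin and then regulate the attitude. Let $s=B/N$. Given a measurement $\hat\xi_k$ of $\xi(t_k)$, write $\hat N_k=N(\hat\xi_k)$ and $\hat s_k=s(\hat\xi_k)$. The first stage has one parameter $R$ and uses five fixed commands:

$$
\bar v_1=(2,-1,1),\quad \bar v_2=(2,1,-1),\quad \bar v_3=(1,0,0),\quad \bar v_\pm=(\pm\tfrac1{20},1,1).
$$

**Detumbling rule.** Store $L=\hat N_0$. Stop at the first sample $t^*$ with $\hat N_k\le R$. Until then, proceed as follows.

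- *Alignment.* Send $\bar v_1$ until a sample has $\hat N_k\ge2L$. Then send $\bar v_2$ until $\hat N_k\ge4L$, and then $\bar v_3$ until $\hat N_k\ge20L$.
- *Damping.* From then on, send $\bar v_+$ if $\hat s_k\ge\frac13$ and $\bar v_-$ if $\hat s_k\le\frac14$. Otherwise keep the previous sign, which is initially $-$.

**Proposition IV.1.** *There are absolute constants $R\ge1$, $\eta_0>0$ and $C$ with the following property. Let $T\le1$. Suppose that a command $\bar v$ produces $v=G\bar v$ in (3), with $G$ constant, and that*

$$
\|G-I\|\le\eta_0,\qquad|\hat\xi_k-\xi(t_k)|\le\eta_0(1+|\xi(t_k)|).
$$

*Then the rule stops, and $N(t^*)\le2R$. If $L>R$, then $t^*\le CL^3$ and $N\le CL$ on $[0,t^*]$.*

*Proof.* We take $R$ large and $\eta_0$ small. The bound on $N(t^*)$ follows from the measurement bound, so assume $L>R$. All statements below concern times before $t^*$. If the rule stops during some step, the bounds obtained up to then finish the proof.

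We have $|v|\le3$. Thus, whenever $t-1\le t_k\le t$, the values $N(t)$ and $B(t)$ differ from their measured values at $t_k$ by at most $C\eta_0\hat N_k+3$. Since $\hat N_k>R$,

$$
|N(t)/\hat N_k-1|\le0.01,\qquad|s(t)-\hat s_k|\le0.01 . \tag{10}
$$

In particular, $N\ge0.99R$.

*Step 1: alignment.* Apply (10) to a sample that first meets a threshold and to its predecessor. At that sample, $N$ is within 1% of the threshold. As $|\dot N|\le3$, the initial sample and the threshold samples are more than two time units apart, so none of the three commands is skipped by the actuator.

The torque is therefore $G\bar v_i$ on consecutive intervals $[\tau_{i-1},\tau_i)$, $i=1,2,3$, with $\tau_0=t_a$. By (10), $N\le21L$ on these intervals. At $\tau_0,\dots,\tau_3$, when these are finite, $N$ is within 1% of $L,2L,4L,20L$ respectively.

We use Proposition II.2 with the bound $21L$. Part (i) gives $\tau_1-\tau_0\le CL^2$. It also gives $p(\tau_1)>0$, because $N^2$ has grown by more than $2L^2$, whereas $\ell$ is logarithmic in $L$.

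Under $G\bar v_2$ we still have $\alpha>0$, so $p$ stays positive. The symmetry $(x,y,z)\mapsto(x,-y,-z)$ exchanges $p$ with $q$ and $\bar v_1$ with $\bar v_2$. Hence (i) gives $\tau_2-\tau_1\le CL^2$ and $q(\tau_2)>0$.

Now $\xi(\tau_2)\in\mathcal C$. Part (ii) gives $\tau_3-\tau_2\le CL^2$ and $B(\tau_3)^2\le(4.04L)^2+C\eta_0L^2$. Consequently $\xi(\tau_3)\in\mathcal C$ and $s(\tau_3)\le0.21$.

*Step 2: confinement.* After $\tau_3$ the torque is $v_\pm=G\bar v_\pm$. Define $V$ and $W$ with the values of $b,c$ currently applied. On $\mathcal C\cap\{s\le\frac12\}$ we have $x^2\ge h\ge\frac34A^2$ and $|\phi|,|\psi|\le0.6$, so

$$
|V-\tfrac12A^2|\le2,\qquad|W-\tfrac12B^2|\le2. \tag{11}
$$

On the same set, (5) gives

$$
\pm\dot V\ge A/30\quad\text{under }v_\pm. \tag{12}
$$

If also $s\ge\frac18$, then under either torque

$$
\dot W\le\frac Bh\Big(-bc\,s\,\frac xA+|a|\sqrt{b^2+c^2}\Big)\le-0.03\,\frac Bh\le-\frac1{300A}, \tag{13}
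$$

because $\sqrt3/16-\sqrt2/20>0.037$.

By (10) and the rule, $s\le0.35$ whenever $v_-$ is applied, and $s\ge0.24$ whenever $v_+$ is applied. An interval with torque $v_+$ thus starts with $s\le0.35$. As long as $s\le\frac12$ on it, $V$ increases and $W$ decreases. By (11), $A^2$ can then fall by at most 8, and $B^2$ can rise by at most 8, so $s\le0.4$. By continuity, the state never leaves $\mathcal C\cap\{s\le0.4\}$.

*Step 3: dissipation.* Let $P=\max\{W,V/49\}$. Where $W\ge V/49$, (11) gives $s\ge\frac18$, and (13) applies. Where $W\le V/49$, it gives $s\le\frac16$. There the torque must be $v_-$, and (12) applies. Between switches of the torque we therefore have, almost everywhere,

$$
\dot P\le-\frac1{300A}.
$$

At a switch, $b$ and $c$ change by at most $C\eta_0$, and so does $P$.

Every switch at the actuator is preceded, within one time unit, by a switch of the rule in the same direction. This remains true when packets are lost, since $k(\cdot)$ is nondecreasing. By (10), $s\ge0.32$ at a switch to $v_+$, and $s\le0.26$ at a switch to $v_-$. As $|\dot s|\le6/A$, we get $\int dt/A\ge0.01$ between consecutive switches.

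For small $\eta_0$, each jump of $P$ after the first is thus at most $\frac1{600}\int dt/A$, with the integral taken since the previous switch. It follows that

$$
P(t)\le P(\tau_3)+1-\frac1{600}\int_{\tau_3}^t\frac{dt'}{A(t')} .
$$

Finally, $P(\tau_3)\le CL^2$ and $P\ge(A^2/2-2)/49>0$. These give first $A\le CL$, and then $t-\tau_3\le CL^3$. ∎

At low speed we use the PD law

$$
u_k=-\hat\varepsilon_{0,k}-\hat\omega_k. \tag{14}
$$

The sign of the first quaternion used in (14) is chosen so that $\hat\varepsilon_r\ge0$. Later signs are chosen so that $\hat\varepsilon_k^\top\hat\varepsilon_{k-1}\ge0$, as in path lifting [13]. The proof below combines the cross term of [2] with Halanay's comparison argument [14].

**Proposition IV.2.** *For every $\bar M\succ0$ there are positive $r,T_1,\eta_1,C$ with the following property. Let $T\le T_1$, and let (9) hold with $\eta\le\eta_1$ and with $\lambda$ replaced by 1. Suppose that (14) is used from a sample $t^*$ with $|\omega(t^*)|\le r$, and that earlier commands have norm at most $\bar u\le1$. Then $|u_k|\le C$ and, for $t\ge t^*$,*

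$$
|\varepsilon_0(t)|+|\omega(t)|\le C\big(|\varepsilon_0(t^*)|+|\omega(t^*)|+\bar u\big)e^{-(t-t^*)/C}+C\nu .
$$

*Proof.* Choose the sign of the continuous solution $\varepsilon(\cdot)$ to agree with the first signed measurement. Then $\varepsilon_r(t^*)\ge-\nu$. Write $\Gamma u=-\varepsilon_0-\omega+e$, and set

$$
H=|\varepsilon-\varepsilon^\star|^2+\tfrac12\omega^\top M\omega,\qquad E=H+\kappa\,\varepsilon_0^\top M\omega .
$$

From (1),

$$
\dot H=-|\omega|^2+\omega^\top e,\qquad
\frac d{dt}(\varepsilon_0^\top M\omega)\le C|\omega|^2-\tfrac12|\varepsilon_0|^2+|\varepsilon_0||e| .
$$

Fix $\kappa>0$ so small that $C\kappa\le\frac12$ and $|E-H|\le H/100$. For small $r$ and $\eta_1$, we have $E(t^*)\le2.1$.

We argue as long as $E\le3$. Then $\omega$ and the commands are bounded, so for small $T_1$ and $\eta_1$ the sign rule follows $\varepsilon(\cdot)$. Also $\varepsilon_r\ge-0.6$, which gives $|\varepsilon-\varepsilon^\star|^2\le5|\varepsilon_0|^2$. Hence, for some $\gamma>0$ depending only on $\bar M$,

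$$
\dot E\le-2\gamma E+C|e|^2 .
$$

On $[t^*,t^*+2T]$ we have $|e(t)|^2\le C(\sup_{[t^*,t]}E+\bar u^2+\nu^2)$. For small $T_1$, Gronwall's inequality bounds $E$ on this interval by

$$
E_0:=1.1E(t^*)+0.1(\bar u^2+\nu^2)\le2.6 .
$$

For later $t$, all commands applied on $[t-T,t]$ come from (14). Integrating (1) from $t_{k(t)}$ to $t$ gives

$$
|e(t)|\le C(\eta+T)\sup_{[t-2T,t]}\sqrt E+C\nu .
$$

For small $T_1$ and $\eta_1$, we obtain $\dot E\le-2\gamma E+\gamma\sup_{[t-2T,t]}E+C\nu^2$. If $\exp(\gamma T_1)\le\frac32$, the function

$$
E_0\exp\big(-\gamma(t-t^*-2T)/2\big)+C\nu^2/\gamma
$$

is a supersolution of this inequality, so it bounds $E$. For small $\eta_1$, $E$ therefore never reaches 3, and the estimate follows. ∎

**Theorem IV.1.** *Let $\bar M$ be asymmetric. There are $\eta>0$ and $C$, depending only on $\bar M$, with the following property. For all $T,U>0$ there is a controller, using no time stamps, such that $|u_k|\le U$ and*

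$$
d(t)\le C\,d(0)\exp\Big(-\frac{\big(\lambda t-Cd(0)^3\big)_+}{C}\Big)+C\nu\qquad(t\ge0) \tag{15}
$$

*for every initial state, every timing with age bound $T$, and all errors satisfying (9). In particular, when $\nu=0$ the target is uniformly globally asymptotically stable and locally exponentially stable on $SO(3)\times\mathbb R^3$.*

*Proof.* Let $\bar D=D(\bar M)$, $\mu_2=\kappa_2\lambda$ and $\mu_1=\kappa_1\mu_2$. Run the detumbling rule at scale $\mu_1$, that is, with

$$
\hat\xi_k=\bar D\hat\omega_k/\mu_1,\qquad u_k=\mu_1^2\bar M\bar D^{-1}\bar v . \tag{16}
$$

From $t^*$ on, use (14) at scale $\mu_2$, that is, $u_k=-\mu_2^2\hat\varepsilon_{0,k}-\mu_2\hat\omega_k$.

The constants are chosen in the following order, and depend only on $\bar M$.

- Choose $\kappa_2\le\min\{1,T_1\}$ so small that the torque bound of Proposition IV.2, multiplied by $\kappa_2^2$, is at most 1. Then $\mu_2T\le\min\{1,T_1\}$, and the PD commands are bounded by $\lambda^2\le U$.
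- Choose $\kappa_1\le1$ so small that the five commands (16) have norm at most $\mu_2^2$, and that $N\le2R$ at scale $\mu_1$ implies $|\omega|\le r\mu_2$ for all $M$ near $\bar M$.
- Choose $\eta$ so small that (9) implies the error hypotheses of both propositions at their respective scales. This is possible because $D(M)\to\bar D$ and $G=D(M)M^{-1}\Gamma\bar M\bar D^{-1}\to I$ as $\eta\to0$.

If $\hat N_0\le R$, then $t^*=0$, and Proposition IV.2 with $\bar u=0$ gives (15). Otherwise $1\le L\le Cd(0)$. Proposition IV.1 then gives $\lambda t^*\le Cd(0)^3$ and $d\le Cd(0)$ on $[0,t^*]$. Proposition IV.2 with $\bar u=1$ gives (15) afterwards. ∎

**Remark IV.1.** The estimate (15) is independent of the sign of the quaternion, so there is no unwinding. This is consistent with [3], because the controller has discrete memory.

The positive margin $\eta$ allows us to dispense with the model, by the switching method of [15], [16].

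**Corollary IV.1.** *For every $U>0$ there is one controller, using exact time-stamped samples and satisfying $|u_k|\le U$, such that $(\varepsilon_0,\omega)\to0$ for every asymmetric $M$, every invertible $\Gamma$, every timing with a finite age bound, and every initial state.*

*Proof.* Take an asymmetric $\bar M$ and an invertible $\bar\Gamma$. Design the controller of Theorem IV.1 for the torque bound $U/\|\bar\Gamma^{-1}\|$, and multiply its output by $\bar\Gamma^{-1}$. It works on a neighborhood of $(\bar M,\bar\Gamma)$ that is independent of $T$. Countably many of these neighborhoods cover all admissible pairs. Combine them with all integers $T\ge1$, and list the resulting candidates so that each occurs infinitely often.

Try the candidates in turn, clipping their commands to norm $U$. Each begins with a pause based on its own $T$. It is dismissed when a sample violates its own estimate (15), with $\nu=0$ and time counted from the end of the pause.

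A candidate whose neighborhood contains $(M,\Gamma)$, and whose $T$ is a true age bound, is never clipped or dismissed. Hence some candidate is kept forever. Its estimate forces the sampled state to tend to the target. It therefore reaches its PD stage, and $u_k\to0$. Since the age bound is finite, (2) and (1) give convergence between samples as well. ∎

### B. Detumbling in a time of optimal order

The time in (15) is cubic in the initial spin. By (5), the damping is much stronger where $h$ is small. With an exact model, the state can be held there by regulating a quantity that varies very slowly.

**Proposition IV.3.** *Consider (3) with exact time-stamped samples and exact torques. There is an absolute constant $K_0$, and for each $T\ge1$ a number $L_0(T)$, with the following property. If $N(0)=L\ge L_0(T)$, a controller with $|v|\le2$ produces a sample with $N\le L/2$ within time $K_0L$, for every timing with age bound $T$. Meanwhile $N\le2L$.*

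*Proof.* Here $C$ is absolute, $O_T(\cdot)$ may depend on $T$, and $L$ is large in terms of $T$. By the symmetries of (3), assume $p(0),q(0)\ge0$. Free motion preserves these inequalities. On $\mathcal C$ set

$$
\chi=\phi+\tfrac\pi2\in(0,\pi),\qquad g=\tfrac12h-\chi,\qquad g_*=L^{-1/2}.
$$

*Step 1: the controller.* Send $(1,0,0)$ until the first sample $t_b\ge T+5$. Under this torque the state lies in $\mathcal C$ for $t>t_a$, and $\dot h=2x\ge2\sqrt h$. Thus $h(t_b)\ge25$. From $t_b$ until the first sample with $N\le L/2$, send

$$
v_k=(A_k^{-2}-f_k,\ 1,\ 1),\qquad
f_k=\begin{cases}\min\{\frac12,\ \frac{g_k}{100LT}\},&g_k>4g_*,\\[2pt] 0,&g_k\le4g_*,\end{cases} \tag{17}
$$

where $A_k$ and $g_k$ are the sampled values. Let $t_c\le t_b+T$ be the arrival time of the first of these commands. On $[t_b,t_c]$, $h$ increases and $g>2\pi$, so $g\le g(t_c)+\pi\le\frac32g(t_c)$.

*Step 2: confinement.* Let $J$ be the interval from $t_c$ to the earlier of the stopping sample and $t_c+L^{5/4}$. We claim that, for $t\in J$,

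$$
A(t)\le2L,\qquad g(t)\ge\tfrac12g_*,\qquad g(t')\le4g(t)\ \text{ for }\max\{t_b,t-T\}\le t'\le t. \tag{18}
$$

These inequalities are strict at $t_c$. While they hold, $h\ge2g\ge L^{-1/2}$. Hence the state stays in $\mathcal C$, $x\ge L^{-1/4}$ and $|\psi|\le2\log L$. The stopping rule gives $A\ge L/3$.

Put $f=f_{k(t)}$. By (4), (6) and $|A-A_{k(t)}|\le2T$,

$$
\dot g=(a-A^{-2})x+\frac{ay}{A^2}=-fx\big(1+O(L^{-3/4})\big)+O_T(L^{-2}). \tag{19}
$$

Since $x\le2L$ and $f\le4g/(100LT)$, this gives $|\dot g|\le g/(4T)$. The factor 4 in (18) therefore improves to $\frac32e^{1/4}<2$.

If $g(t)\le g_*$, then $f=0$. So (19) gives $g\ge g_*-O_T(L^{-3/4})>\frac12g_*$.

Finally, $-\frac12\le a\le4L^{-2}$ and $|z|\le x$, so (5) gives

$$
\dot V\le\frac8L-\frac x{2h}. \tag{20}
$$

Together with the bound on $\psi$, this gives $A<2L$. No inequality in (18) can thus be the first to fail, which proves the claim.

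By (19), $g$ never rises by more than $O_T(L^{-3/4})\le g_*/2$ on $J$. In particular, $g_{k(t)}\ge g(t)-g_*/2$ for $t\ge t_c+T$. From now on we consider such times in $J$.

*Step 3: making $g$ small.* While $g\ge100LT$, we have $f=\frac12$ and $\dot g\le-x/4\le-\sqrt g/4$. As $g\le2L^2$, this lasts at most $12L$. Afterwards $g\le101LT$, and therefore $B\ge L/4$.

Write $(y,z)=-B(\cos\vartheta,\sin\vartheta)$. Then

$$
\dot\vartheta=x+\frac{y-z}{B^2}\in[\tfrac12x,\,2x],\qquad x^2=h+B^2\sin^2\vartheta .
$$

A full turn of $\vartheta$ takes at most

$$
\int_0^{2\pi}\frac{2\,d\vartheta}{\sqrt{L^{-1/2}+(L/4)^2\sin^2\vartheta}}\le\frac{C\log L}{L}. \tag{21}
$$

While $g\ge5g_*$, we have $f\ge g/(202LT)$. Since $x\ge L^{-1/4}$, (19) then gives

$$
\frac d{dt}\log g\le-\frac{x}{400LT}\le-\frac{\dot\vartheta}{800LT}.
$$

So $g\le5g_*$ is reached within $O_T(L\log L)$ turns, hence within time $O_T(\log^2L)$. From then on, $g\le6g_*$.

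*Step 4: dissipation.* Now $h=2g+2\chi\le7$. Consider the part $0\le\vartheta\le1$ of a turn, with $\vartheta$ taken modulo $2\pi$. There $y<0$, so $\chi<\pi/2$, and

$$
\sin\chi=\frac xA\le\frac{\sqrt7+B\vartheta}{A}\le\vartheta+\frac8L .
$$

It follows that $h\le C(\vartheta+L^{-1/2})$ on this part. Over each full turn,

$$
\int\frac x{2h}\,dt\ge\frac1C\int_0^1\frac{d\vartheta}{\vartheta+L^{-1/2}}\ge\frac{\log L}{2C}.
$$

By (20) and (21), each turn lowers $V$ by at least $(\log L)/C$. Since $|V|\le3L^2$, there are at most $CL^2/\log L$ turns, and they take time at most $CL$.

Altogether $J$ has length at most $CL<L^{5/4}$, so it ends at the stopping sample. ∎

**Theorem IV.2.** *Let $M\succ0$ be known, not necessarily asymmetric, let $\Gamma=I$, and let the samples be exact and time-stamped. There is $K$, depending only on $M$, with the following property. For all $T,U>0$ there are a controller with $|u_k|\le U$ and a constant $C'=C'(M,T,U)$ such that*

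$$
d(t)\le C'd(0)\exp\Big(-\frac{\big(t-K|\omega(0)|/U\big)_+}{C'}\Big) \tag{22}
$$

*for every initial state and every timing with age bound $T$. By (2), the order $|\omega(0)|/U$ cannot be improved, even by continuous delay-free control.*

*Proof.* Work at a scale $\mu$ equal to $\sqrt U$ times a small constant depending on $M$, so that normalized torques of norm 2 are admissible. We denote the scaled age bound again by $T$, and may enlarge it to be at least 1.

Suppose first that $M$ is asymmetric. While $N\ge L_0(T)$, apply Proposition IV.3 and then pause. For large $L_0$, each round starting at $N=L$ lasts at most $(K_0+1)L$ and ends with $N\le2L/3$. The rounds therefore end within scaled time $3(K_0+1)N(0)$, which is at most $K|\omega(0)|/U$ in the original time. Then start the controller of Theorem IV.1. Its initial state lies in a bounded set depending only on $M,T,U$, where (15) is an exponential estimate.

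Suppose next that two moments coincide. Let $x$ be the axial component of $\omega$, and let $w\in\mathbb C$ collect the other two. Then

$$
\dot x=a,\qquad\dot w=i\varkappa xw+v_\perp,
$$

where $\varkappa$ is real, possibly zero. Fix a scale $\mu_2$ for the PD law as in Theorem IV.1. If the initial state satisfies the hypothesis of Proposition IV.2 at that scale, use the PD law at once. Otherwise we use two maneuvers with an amplitude $\kappa\le1$, each followed by a pause.

- Send $a=-\kappa\operatorname{sgn}x$ and $v_\perp=0$ until a sample shows that $x$ has reached or crossed zero. This preserves $|w|$ and leaves $|x|\le\kappa T$.
- Once $|\varkappa x|T\le\frac12$, send $a=0$ and $v_\perp=-\kappa w_k/|w_k|$ until $|w_k|\le10\kappa T$. While such a command is applied, the angle between $w(t)$ and $w_{k(t)}$ is at most $\frac12+\arcsin\frac1{10}<\frac\pi3$. Thus $|w|$ decreases at rate at least $\kappa/2$, and the maneuver leaves $|w|\le11\kappa T$.

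Perform the first maneuver with $\kappa=1$ and then with a small $\kappa$ depending on $M,T,U$. Do the same with the second. The state now satisfies the hypothesis of Proposition IV.2, and the original time elapsed is at most $K|\omega(0)|/U+C'$.

In both cases, preliminary maneuvers occur only if $d(0)\ge1/C'$, and $d\le C'd(0)$ during them. Enlarging $C'$ gives (22). ∎

## V. Example

Take $\bar M=\operatorname{diag}(1.42,\,1.73,\,2.03)$, the diagonal part of the inertia used in [1]. Then $\bar D\approx\operatorname{diag}(0.232,\,0.180,\,0.273)$, and the damping commands (16) are

$$
u\approx\mu_1^2\,(\pm0.31,\ 9.63,\ 7.44).
$$

They are almost parallel, and almost orthogonal to the axis around which $\omega$ circulates. Only their small axial component is switched.

The mechanism is visible in a linearization. For $b=c=1$ and $a=x_0^{-2}$, system (3) has the equilibrium $(x_0,-1/x_0,1/x_0)$, with characteristic polynomial

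$$
\sigma^3+x_0^2\sigma-2/x_0 .
$$

For large $x_0>0$, there is one real root close to $2x_0^{-3}$. The other two have real part close to $-x_0^{-3}$ and frequency close to $x_0$. A constant torque preserves phase volume, so the roots must sum to zero. The torque damps the fast oscillation, whose phase is unknown, and moves the compensating instability to a slow variable that delayed feedback can control.

## VI. Conclusions and perspectives

Bounded uncertainty in sampling and delay does not limit the spin from which a rigid body can be recovered, however small the available torque. For asymmetric bodies, this holds with a model and measurement margin that does not shrink as the delay grows. With an exact model and exact samples, it holds for all bodies, and the timing uncertainty costs only a constant factor in time at large spin.

The constants are conservative, and the controllers have not been tested numerically. Corollary IV.1 asserts convergence without a uniform transient bound. External disturbances, time-varying actuator errors and actuator dynamics are not covered. We leave open whether the cubic time in Theorem IV.1 can be reduced under the errors (9), and whether that theorem extends to nominal inertias with repeated eigenvalues.
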